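# One Feedback Wire Defeats Hierarchical Concept Learning

Claude

*Autonomous unpublished manuscript*

Rivest and Sloan proved that every boolean circuit can be learned in polynomial time from a teacher who devotes one lesson of random examples to each gate. We show that, if learning with errors (LWE) is hard, their theorem does not survive the addition of a single feedback wire. We construct circuits of fan-in two, with one feedback wire, whose output no polynomial-time learner can predict noticeably better than by guessing, even under the uniform distribution and with a lesson on every gate. The circuits are combinational: on every input, every gate settles to a definite value within two sweeps. Under the same assumption, any circuit, once padded with irrelevant random attributes, can be rewritten with one feedback wire so that its lessons can be simulated from ordinary examples. For statistical query learners we prove an exponential lower bound without any assumption. Two algorithms mark the limits of these results. Monotone combinational circuits are learnable with one feedback wire, while the lower bounds hold with two. All combinational circuits are learnable if each example carries the values of two gates chosen by the learner.

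## 1. INTRODUCTION

Under cryptographic assumptions, polynomial-size circuits cannot be learned from random examples [21]. Rivest and Sloan [18] showed that a modest amount of help removes the obstacle. Their teacher treats each gate as a subconcept and supplies fresh random examples of it. Although no example shows more than one gate, the learner can master any circuit in polynomial time, under any distribution.

Their procedure depends on a hierarchy, that is, a single ordering in which each subconcept is defined from earlier ones. A system of definitions can be sound without such an ordering. It may refer back to itself, provided that on each particular instance its terms can be worked out one after another. Circuits of this kind have long been studied [15, 17]. They can be evaluated in polynomial time, and each gate still has only polynomially many possible definitions. One might therefore expect that they too can be taught gate by gate.

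In this paper we show that, assuming LWE, they cannot. It is enough to let the subconcepts mention the target concept, with the hierarchy otherwise intact.

### 1.1. *Earlier Work*

Three lines of work are close to ours.

- Positive results on learning with intermediate supervision include those of Wies *et al.* [22] and Daniely [9]. They concern acyclic computations, and they supply all the intermediate labels with each example.

- Cohen [8] proved cryptographic hardness results for learning recursive logic programs. His learner does not receive a lesson on each step of the computation. We know of no earlier superpolynomial lower bound for circuits of fan-in two in which every gate is taught.

- Private circuits [13] hide the value of every wire by means of random masks, and two random bits suffice against a single probe [10]. The masks come from secret randomness. Our circuits are deterministic and stateless, and the learner sees their entire input. For acyclic circuits, the theorem of Rivest and Sloan rules out hiding under these conditions.

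Our circuits compute their own masks from the input. To prove this safe we borrow two ideas from the study of key-dependent encryption: shifting a ciphertext to encrypt an affine function of the key [2], and using randomized encodings to pass to richer functions [1]. The new element is a device, which we call a ladder, that lets a circuit compute its masks while that computation is itself hidden by them.

### 1.2. *Review of the Rivest–Sloan Model*

The instance space is $X=\{0,1\}^n$. A *program* of size $s$ is a list of lines

$$y_i=z_{i,1}\circ z_{i,2},\qquad 1\le i\le s, \tag{1}$$

where $\circ$ is $\wedge$ or $\vee$. Each *operand* $z$ is a constant, an input literal, a line $y_j$, or its negation. In [18], line $i$ may use $y_j$ only if $j<i$. The *target concept* is $y_s$.

An unknown distribution $\mathbf P$ on $X$ is fixed. *Lesson* $i$ supplies independent examples $(x,y_i(x))$, with $x$ drawn from $\mathbf P$.

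**DEFINITION.** A class of programs is *learnable from lessons* if some algorithm, given $n,s,\varepsilon,\delta$ and the lessons of any program in the class under any $\mathbf P$, runs in time polynomial in $n,s,1/\varepsilon,1/\delta$ and with probability at least $1-\delta$ outputs a polynomial-time hypothesis $h$ with $\mathbf P(h\ne y_s)\le\varepsilon$.

We let the learner visit the lessons in any order. This gives it no extra power, since it can store examples.

### 1.3. *A Variation: Programs with Feedback*

We now drop the requirement $j<i$. A line $y_j$ is a *feedback wire* if some line $i\le j$ uses it. A program is *monotone* if no operand is a negated line; input literals may still be negated.

To evaluate a program we use the standard three-valued logic [15]. The values are $0$, $1$, and $\frac12$, the last meaning "not yet known." The operations $\wedge$ and $\vee$ are minimum and maximum, and $\neg z=1-z$. All lines start at $\frac12$, and a *sweep* re-evaluates lines $1,\dots,s$ in order. A line that has become boolean never changes again.

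**DEFINITION.** A program is *combinational* if, on every instance $x$, repeated sweeps make all lines boolean. We write $y_i(x)$ for the final value of line $i$.

The final values are then the unique boolean solution of (1). An example with one feedback wire, due to Rivest [17], is

$$y_1=x_1\wedge y_6,\quad y_2=x_2\vee y_1,\quad y_3=x_3\wedge y_2,\quad y_4=x_1\vee y_3,\quad y_5=x_2\wedge y_4,\quad y_6=x_3\vee y_5.$$

If $x_1=0$ the evaluation can begin at $y_1$, and otherwise it can begin at $y_4$.

The following table summarizes what we prove about combinational programs. "Hard" means hard for polynomial-time learners assuming LWE (Theorem 1 and Corollary 1), and hard for statistical query learners unconditionally (Theorem 3).

| Feedback wires | General programs | Monotone programs | Two labels per example |
|---|---|---|---|
| none | learnable [18] | learnable [18] | learnable [18] |
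| one | **hard** | learnable (Theorem 4) | learnable (Theorem 5) |
| two or more | **hard** | **hard** | learnable (Theorem 5) |

Theorem 2 shows, again assuming LWE, that one feedback wire can make the lessons useless for an arbitrary target circuit, padded with irrelevant attributes.

## 2. HOW TO HIDE: SKETCH

### 2.1. *Notation*

Our programs depend on a key $k\in\{0,1\}^\kappa$. The words *polynomial* and *negligible* refer to $\kappa$. Two distributions are *indistinguishable* if polynomial-size circuits tell them apart with only negligible advantage.

**ASSUMPTION (LWE).** There are powers of two $q=q(\kappa)$, with $2\le q\le2^\kappa$, and integer noise variables $\zeta$, with $\mathrm E|\zeta|/q$ negligible, such that the following holds. For uniform $k\in\{0,1\}^\kappa$, any polynomial number of independent samples $(a,\langle a,k\rangle+\zeta\bmod q)$, with $a$ uniform in $\mathbf Z_q^\kappa$, are indistinguishable from uniform.

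This is Regev's problem [16] with a binary secret; see [7] for the reduction from uniform secrets. It is enough to assume hardness with $\mathrm E|\zeta|/q$ below each fixed inverse polynomial. Since the adversaries are nonuniform, one can then let the degree of that polynomial grow slowly with $\kappa$.

A *block* is a pair $c=(a,b)\in\mathbf Z_q^\kappa\times\mathbf Z_q$, written in binary. Its *plaintext* $\mathrm{Dec}_k(c)$ is the most significant bit of $b+\langle a,k\rangle\bmod q$. For $v\in\{0,1\}^\kappa$ and $\beta\in\{0,1\}$, put $c[v,\beta]=(a+\frac q2v,\ b+\frac q2\beta)$. Then, modulo 2,

$$\mathrm{Dec}_k(c[v,\beta])=\mathrm{Dec}_k(c)\oplus\langle v,k\rangle\oplus\beta. \tag{2}$$

In particular, a uniform block has a uniform plaintext.

As a function of the bits of $k$ and $c$, Dec is one bit of an iterated sum, so it has circuits of logarithmic depth. It therefore has a branching program $\Pi$ with a polynomial number $S$ of nodes [5]. There are two sinks, 0 and 1. Every other node $\nu$ reads one bit and has children $\nu_0$ and $\nu_1$. Let $t_\nu(k,c)$ be the sink reached from $\nu$.

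Our instances are sequences of blocks $c_j$, and we write $u_j=\mathrm{Dec}_k(c_j)$. Given operands $\alpha_0$ and $\alpha_1$, the *selector* $\mathrm{Sel}_j(\alpha_0,\alpha_1)$ is the following list of lines, with children placed before parents.

- For the sinks 0 and 1, the symbol $w_\nu$ stands for $\alpha_0$ and $\alpha_1$, respectively.
- If $\nu$ reads a bit $\xi$ of $c_j$, there are three lines: $\neg\xi\wedge w_{\nu_0}$, then $\xi\wedge w_{\nu_1}$, and then their disjunction $w_\nu$.
- If $\nu$ reads a bit of $k$, there is one line $w_\nu=w_{\nu'}\wedge1$, where $\nu'$ is the child chosen by that bit.

Thus the key appears only in the wiring. By induction, even when the $\alpha$'s are three-valued,

$$w_\nu=\alpha_{t_\nu(k,c_j)}. \tag{3}$$

The output of the selector, taken at the start node, is $\alpha_{u_j}$.

### 2.2. *An Easy but Circular Way to Hide*

Suppose that $r$ is a bit that looks random to the learner. Every $w_\nu$ in $\mathrm{Sel}_j(r,\neg r)$ is then a step of the decryption, masked by $r$. The output is $u_j\oplus r$, from which the program can recover $u_j$. So one might compute $r$ from the plaintexts and feed it back as the mask.

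This program is not combinational. While $r=\frac12$, every selector returns $\frac12$, and so $r$ never settles. To get started we must feed a known value to some selector. But $\mathrm{Sel}_j(0,1)$ exposes the whole decryption. Even $\mathrm{Sel}_j(r,1)$ leaks, because its two arguments are true with different probabilities.

### 2.3. *High Level View of Our Construction*

A selector is safe when the final values of its arguments are exchanged by flipping a hidden bit. It can be useful in the first sweep when just one argument is known. These two requirements are compatible.

**A Key Technique.** Start with the constant 1, and pair it with a line that is unknown in the first sweep but is finally false only on an exponentially rare hidden event. The imbalance is too small to notice. From this pair we obtain a new line that is false on the rare event, and that the first sweep already knows to be true on every positive instance of the target. We pair the new line with a line that is false on a disjoint event of equal probability, and repeat. Each rung of this *ladder* doubles the probability of falsehood. The last rung equals the target concept.

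A second ladder does the same for the negative instances. Together they settle the target in the first sweep. The second sweep uses the target as a mask and fills in all the lines that were unknown.

## 3. DETAILED SPECIFICATION OF OUR CONSTRUCTION

### 3.1. *The Hidden Bits*

Each hidden bit is encoded by many plaintexts. We use a slight variant of the encoding of Ishai and Kushilevitz [12]; see also [3].

**LEMMA 1.** *There is a function $D:\{0,1\}^L\to\{0,1\}$, with $L$ and the circuit size of $D$ polynomial in $S$, that has the following properties.*

1. *$D$ is balanced, and remains so when any one input bit is fixed.*
2. *Given a branching program with at most $S$ nodes for $g:\{0,1\}^\kappa\to\{0,1\}$, one can sample in polynomial time an affine map $A:\{0,1\}^\kappa\to\{0,1\}^L$ over $\mathrm{GF}(2)$ such that, for every $k$, $A(k)$ is uniform on $D^{-1}(g(k))$.*

*Proof.* Let $H$ be the set of $S\times S$ matrices over $\mathrm{GF}(2)$ with ones just below the diagonal and zeros below those. An input to $D$ consists of the free entries of some $M\in H$ and one more bit $\omega$. Set $D=\det M\oplus\omega$. Flipping either $\omega$ or the top right entry of $M$ flips $D$, which proves part 1.

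Multiplication on the left and right by upper unitriangular matrices preserves $H$ and the determinant. Using the subdiagonal ones, row operations clear all free entries outside the last column. Column operations then clear all of that column except its top entry, which equals the determinant. Hence this group action has exactly two orbits, one for each determinant, and they have equal size.

For part 2, choose $\omega$ uniformly, and exchange the sinks if $\omega=1$. Add a new start vertex with an edge to the old one, and pad with isolated vertices to get $S+1$ vertices. Order them topologically, with the new start first and the accepting sink last. The adjacency matrix $N(k)$ of the edges enabled by $k$ is affine in $k$.

Delete the first column and last row of $I+N(k)$ to obtain $M(k)\in H$. By Cramer's rule, $\det M(k)$ is the top right entry of $(I+N)^{-1}=I+N+N^2+\cdots$. This entry counts accepting paths, so it is $g(k)\oplus\omega$. Output $A(k)=(R_1M(k)R_2,\ \omega)$, where $R_1$ and $R_2$ are independent uniform upper unitriangular matrices. A uniform group element sends any point to a uniform point of its orbit, and the claim follows. ∎

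An instance $x$ consists of $\kappa+1$ *segments*, numbered $0,\dots,\kappa$, of $L$ blocks each. Let $u$ be the string of all plaintexts. The *hidden bit* $\sigma_\ell$ is $D$ applied to the plaintexts of segment $\ell$. For every key, if $x$ is uniform then so are $u$ and $\sigma=(\sigma_0,\dots,\sigma_\kappa)$. The target concept will be $\sigma_0$.

### 3.2. *The Program*

For $d\in\{0,1\}$, fix a polynomial-size circuit for the predicate $[\sigma_0=d]$. It consists of binary $\wedge$ and $\vee$ gates over the literals $u_j,\neg u_j$ of segment 0, and has no constants. Replace each $u_j$ by $\mathrm{Sel}_j(\alpha_0,\alpha_1)$ and each $\neg u_j$ by $\mathrm{Sel}_j(\alpha_1,\alpha_0)$. Call the result $\mathrm{Read}^d(\alpha_0,\alpha_1)$.

If $\alpha_0\le\alpha_1$, the map $0\mapsto\alpha_0$, $1\mapsto\alpha_1$ commutes with minimum and maximum. So, in three-valued logic,

$$\alpha_0\le\alpha_1\quad\Longrightarrow\quad \mathrm{Read}^d(\alpha_0,\alpha_1)=\begin{cases}\alpha_1&\text{if }\sigma_0=d,\\ \alpha_0&\text{otherwise.}\end{cases} \tag{4}$$

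Figure 1 specifies the program $\Gamma_k$. We write $r^1=r$ and $r^0=\neg r$. An exclusive or $z\oplus z'$ abbreviates the three lines of $(z\wedge\neg z')\vee(\neg z\wedge z')$.

> **Program $\Gamma_k$**
>
> *Decoder.* For each block $j$ outside segment 0, compute $\mathrm{Sel}_j(r,\neg r)\oplus r$. Apply a circuit for $D$ to the results from segment $\ell$, obtaining a line $\hat\sigma_\ell$, for $1\le\ell\le\kappa$.
>
> *Partners.* For $d=0,1$, compute
> $$V^d_\ell=r^d\vee\hat\sigma_1\vee\dots\vee\hat\sigma_{\ell-1}\vee\neg\hat\sigma_\ell\quad(1\le\ell\le\kappa),\qquad V^d_{\kappa+1}=r^d\vee\hat\sigma_1\vee\dots\vee\hat\sigma_\kappa.$$
>
> *Ladders.* For $d=0,1$, let $U^d_{\kappa+1}=1$, and for $\ell=\kappa+1,\dots,1$ compute
> $$U^d_{\ell-1}=U^d_\ell\wedge\mathrm{Read}^d(V^d_\ell,U^d_\ell).$$
>
> *Output.* Compute $r=\mathrm{Read}^1(\neg U^0_0,\ U^1_0)$.

FIG. 1. The hard program.

The last line $r=y_s$ is the only feedback wire. The numbers $n$ and $s$ are polynomial in $\kappa$ and do not depend on $k$.

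**LEMMA 2.** *The program $\Gamma_k$ is combinational and settles within two sweeps. Its final values satisfy $r=\sigma_0$, $\hat\sigma_\ell=\sigma_\ell$, and*

$$U^d_\ell=[\sigma_0=d]\vee\sigma_1\vee\dots\vee\sigma_\ell\qquad(0\le\ell\le\kappa). \tag{5}$$

*Proof.* Consider the first sweep, and let $d=\sigma_0$. By (4), $\mathrm{Read}^d(\alpha,1)=1$ for every $\alpha$. Hence every $U^d_\ell$ is 1, whatever values the partners have. If $\sigma_0=1$, the output is $\mathrm{Read}^1(\alpha,1)=1$ for some $\alpha$. If $\sigma_0=0$, it is $\mathrm{Read}^1(0,\alpha)=0$. Thus the first sweep sets $r=\sigma_0$, and the second makes every line boolean. By (3), the decoder then computes $u_j$, so $\hat\sigma_\ell=\sigma_\ell$.

We claim that the final values satisfy $U^d_{\ell-1}=U^d_\ell\wedge V^d_\ell$. This is clear if $U^d_\ell=0$. Otherwise (4) applies. It gives $V^d_\ell$ when $\sigma_0\ne d$, and it gives $1=V^d_\ell$ when $\sigma_0=d$. Equation (5) now follows by downward induction on $\ell$. ∎

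Only the first rung of each ladder is unbalanced. Its arguments $V^d_{\kappa+1}$ and 1 differ with probability $2^{-\kappa-1}$ under the uniform distribution. For a line $i$ inside a selector of such a rung, let $y_i^*$ be the value it would have if both arguments were 1. For every other line, let $y_i^*=y_i$. Then

$$\Pr_x[y_i^*(x)\ne y_i(x)]\le2^{-\kappa}. \tag{6}$$

Let $e_\ell$ denote the unit vector in coordinate $\ell$.

**LEMMA 3.** *Each $y_i^*$ has one of the forms*

$$\text{(a)}\quad g(u),\qquad\qquad\text{(b)}\quad\lambda(c_j)\wedge\alpha\big(\sigma\oplus t_\nu(k,c_j)\,e_\ell\big).$$

*In (b), block $j$ lies outside segment $\ell$, and $\lambda$ is a literal or the constant 1. The form and the data $g,\lambda,\alpha,j,\ell,\nu$ do not depend on $k$. The functions $g$ and $\alpha$ are computable in polynomial time.*

*Proof.* The final value of $r$ is a function of $u$, and the output of a selector is determined by its arguments and $u_j$. By induction along the second sweep, every line outside the selectors has form (a).

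By (3), a line inside a selector has the value $\lambda(c_j)\wedge\alpha_{t_\nu(k,c_j)}$. It suffices to show that the arguments are functions of $\sigma$ that are exchanged by flipping some $\sigma_\ell$, where segment $\ell$ does not contain $j$. There are four cases.

- In the decoder, $j$ lies outside segment 0 and the arguments are $\sigma_0$ and $\neg\sigma_0$. Take $\ell=0$.
- For the arguments $V^d_\ell,U^d_\ell$ with $1\le\ell\le\kappa$, block $j$ lies in segment 0. By (5), flipping $\sigma_\ell$ exchanges the arguments.
- On the first rung, $j$ lies in segment 0 and both arguments have been replaced by 1. Take $\ell=1$.
- In the output, $j$ lies in segment 0 and both arguments equal $\sigma_0$, by (5). Take $\ell=1$. ∎

### 3.3. *Simulating the Lessons*

**THEOREM 1.** *Assume LWE. Let $k$ be uniform, and give a polynomial-time learner all the lessons of $\Gamma_k$ under the uniform distribution. The probability that its hypothesis predicts $y_s$ on a fresh uniform instance exceeds $\frac12$ by at most a negligible amount. In particular, combinational programs with one feedback wire are not learnable from lessons.*

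The difficulty is that the masks protect one another in a cycle. The bit $\sigma_0$ hides the decryption of the other segments, and their hidden bits hide the decryption of segment 0. Before proving the theorem, we show how to generate every lesson without knowing $k$.

A *source* supplies independent pairs $(c,\gamma)$, where $c$ is a uniform block. It is *real*, with key $k$, if $\gamma=\mathrm{Dec}_k(c)$. It is *random* if $\gamma$ is an independent fair coin. Figure 2 turns a source into lessons.

> **Procedure Simulate($i$)**
>
> *Subroutine* $\mathrm{Enc}(v,\beta)$: draw a fresh pair $(c,\gamma)$ and return $c[v,\beta\oplus\gamma]$.
>
> Draw a uniform plaintext string $u'$, and let $\sigma'$ be its hidden bits.
>
> If $y_i^*$ has form (a), set $c_h=\mathrm{Enc}(0,u'_h)$ for every block $h$. Return these blocks with the label $g(u')$.
>
> If $y_i^*$ has form (b):
>
> 1. Set $c_h=\mathrm{Enc}(0,u'_h)$ for every $h$ outside segment $\ell$. This fixes $c_j$.
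> 2. Apply Lemma 1 to the function $k\mapsto\sigma'_\ell\oplus t_\nu(k,c_j)$. This gives an affine form $\langle v_h,k\rangle\oplus\beta_h$ for each $h$ in segment $\ell$.
> 3. Set $c_h=\mathrm{Enc}(v_h,\beta_h)$ for these $h$. Return all the blocks with the label $\lambda(c_j)\wedge\alpha(\sigma')$.

FIG. 2. Procedure Simulate.

The branching program needed in step 2 is obtained from $\Pi$ by starting at $\nu$, fixing $c_j$, and exchanging the sinks if $\sigma'_\ell=1$.

**DEFINITION.** A *blank example* for line $i$ is a uniform instance $x$ with the label $g(u')$ in case (a), or $\lambda(c_j)\wedge\alpha(\sigma')$ in case (b). Here $u'$ is uniform and independent of $x$.

Blank examples do not depend on any key.

**LEMMA 4.** *With a real source of key $k$, Simulate($i$) returns $(x,y_i^*(x))$ with $x$ uniform. With a random source, it returns a blank example. Assuming LWE, a real source with a uniform key is indistinguishable from a random source.*

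*Proof.* Suppose that the source is real. By (2), the map $c\mapsto c[0,\mathrm{Dec}_k(c)]$ is two-to-one onto the blocks with plaintext 0. Applying (2) again, $\mathrm{Enc}(v,\beta)$ is uniform among the blocks with plaintext $\langle v,k\rangle\oplus\beta$. Consequently, if the plaintexts are independent and uniform, so are the blocks. This settles case (a).

In case (b), the blocks outside segment $\ell$ are uniform and independent of $\sigma'_\ell$. Condition on them. The hidden bit of segment $\ell$ is $\sigma_\ell=\sigma'_\ell\oplus t_\nu(k,c_j)$, which is uniform. By Lemma 1, the plaintexts of that segment are uniform given $\sigma_\ell$. Since $D$ is balanced, they are uniform, and therefore $x$ is uniform. Moreover $\sigma'=\sigma\oplus t_\nu(k,c_j)e_\ell$, so the label is $y_i^*(x)$.

If the source is random, each call to Enc returns a uniform block independent of everything before it. Hence $x$ is uniform and independent of $u'$.

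The last claim is the rounding argument of [4]. Given a sample $(a,w)$, choose $b$ uniformly, put $c=(a,b)$, and let $\gamma$ be the most significant bit of $b+w\bmod q$. Uniform samples yield a random source. If $w=\langle a,k\rangle+\zeta$, then $\gamma\ne\mathrm{Dec}_k(c)$ with probability at most $2\mathrm E|\zeta|/q$, which is negligible. ∎

*Proof of Theorem 1.* Given a source, run the learner on examples produced by Simulate. Call Simulate($s$) once more, and accept if the hypothesis predicts the resulting label.

With a random source, that label is the fair coin $\sigma'_0$, independent of its instance and of the training data. We accept with probability $\frac12$. With a real source, Lemma 4 and (6) show that the probability of acceptance differs negligibly from the learner's probability of success. The two sources are indistinguishable, and the theorem follows. ∎

**COROLLARY 1.** *Assuming LWE, the conclusion of Theorem 1 also holds for a family of monotone combinational programs with two feedback wires.*

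*Proof.* Immediately before each line $y_i$ of $\Gamma_k$, insert a twin line that computes its negation by De Morgan's laws. Replace every negated line by its twin. After each sweep the twin has the value $1-y_i$. The only feedback wires are $r$ and its twin. An example for a twin is obtained by negating the label of an example for $y_i$. ∎

### 3.4. *Arbitrary Target Concepts*

The hidden bits can also serve as masks for any further computation. Let $C$ be an ordinary circuit with inputs $\tilde x$. We may assume that its gates are NAND gates with two distinct incoming wires, counting the constant 1 as an input, and that its output is the last gate.

**THEOREM 2.** *Assume LWE. Let $C$ have at most $\kappa$ inputs and gates in total, and let $\mathbf P$ be any distribution on its inputs. There are polynomial-size combinational programs $\Gamma_{C,k}$, with one feedback wire, inputs $(\tilde x,x)$, and target concept $C(\tilde x)$, that have the following property.*

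*Let $k$ be uniform, and draw $\tilde x$ from $\mathbf P$ and $x$ independently and uniformly. Then polynomially many examples from each lesson are indistinguishable from the output of a polynomial-time simulator. The simulator receives only $\kappa$, $q$, the numbers of inputs and gates of $C$, and ordinary examples $(\tilde x,C(\tilde x))$.*

*Proof.* We append to $\Gamma_k$ a standard masked evaluation of $C$ [13, 20]. Give each input or gate $G$ of $C$ its own mask $m_G$ from among $\hat\sigma_1,\dots,\hat\sigma_\kappa$. We compute the masked value $\hat G=G\oplus m_G$ directly when $G$ is an input. If $G=\neg(A\wedge B)$, we form the four products

$$\hat A\wedge\hat B,\qquad \hat A\wedge m_B,\qquad m_A\wedge\hat B,\qquad m_A\wedge m_B,$$

and add them modulo 2, one at a time, to $\neg m_G$. The result is $\hat G$. Finally we compute $\hat G\oplus m_G$ for the output gate.

Fix $\tilde x$, and let the masks be uniform. Each product is true with probability $\frac14$. The running sum to which it is added is uniform and independent of it, because that sum contains $m_G$. The three lines of the addition are thus true with probabilities $\frac38,\frac18,\frac12$. The three lines that mask an input $\xi$ have probabilities $\frac\xi2,\frac{1-\xi}2,\frac12$. The last three lines have probabilities $\frac12C(\tilde x),\frac12C(\tilde x),C(\tilde x)$.

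For a line of $\Gamma_k$, the simulator attaches $\tilde x$ to a blank example. For a new line, it draws $x$ uniformly and labels $(\tilde x,x)$ with an independent coin of the bias just calculated.

Each new line is a function of $\tilde x$ and $u$. A reduction that knows $C$ can therefore generate its lesson as in case (a) of Simulate. By Lemma 4, a real source yields the true lessons, up to the error (6), and a random source yields the output of the simulator. By averaging, the draws from $\mathbf P$ can be fixed as nonuniform advice. The last claim of Lemma 4 completes the proof. ∎

### 3.5. *Removing the Assumption for Statistical Queries*

A *statistical query* [14] names a lesson $i$ and a function $\phi:X\times\{0,1\}\to[-1,1]$. A legal answer is any number within a tolerance $\tau$ of $\mathrm E\,\phi(x,y_i(x))$.

**THEOREM 3.** *Take $q=2$ and the uniform distribution. Consider a learner, of unlimited running time, that makes at most $2^{\kappa/4}$ statistical queries of tolerance $\tau=2^{-\kappa/4}$ to the lessons of $\Gamma_k$. There are legal answers for which its accuracy on $y_s$, averaged over $k$, is at most $\frac12+O(2^{-\kappa/4})$. The same holds for the monotone versions of these programs constructed in Corollary 1.*

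*Proof.* We follow the orthogonality method of [6]. Let $\mu_i(x)$ be the probability that a blank example for line $i$ with instance $x$ has label 1. Put $\psi_{i,k}=y_i^*-\mu_i$, where $y_i^*$ is computed with key $k$.

Now $\mathrm{Dec}_k(a,b)=b\oplus\langle a,k\rangle$. For $k\ne k'$, the two plaintext strings of a uniform instance are therefore independent and uniform. This gives $\mathrm E[\psi_{i,k}\psi_{i,k'}]=0$ in case (a). In case (b), condition on $c_j$. This fixes $\lambda$ and both values of $t_\nu$. By part 1 of Lemma 1, the two vectors of hidden bits remain independent and uniform, so the expectation is again 0. Since $|\psi_{i,k}|\le1$, Bessel's inequality gives, for every function $\varphi$ on $X$,

$$\sum_k\big(\mathrm E[\varphi\,\psi_{i,k}]\big)^2\le\mathrm E[\varphi^2]. \tag{7}$$

Answer each query with its expectation on blank examples whenever this is legal. That answer differs from $\mathrm E\,\phi(x,y_i^*)$ by $\mathrm E[\varphi\psi_{i,k}]$, where $\varphi=\phi(\cdot,1)-\phi(\cdot,0)$. For large $\kappa$, replacing $y_i^*$ by $y_i$ changes the expectation by at most $2^{1-\kappa}\le\tau/2$. By (7), the blank answer is illegal for at most $16/\tau^2$ keys.

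Fix the learner's coins and follow its run on blank answers, which ends with some hypothesis $h$. This is the actual run for all but a fraction $16\cdot2^{-\kappa/4}$ of the keys. The accuracy of $h$ for key $k$ is $\frac12+\mathrm E[(2h-1)\psi_{s,k}]$. By (7), the last term has average absolute value at most $2^{-\kappa/2}$. This proves the bound. A query about a twin line is just another query about the original line. ∎

## 4. WHAT CAN STILL BE LEARNED

We now show that the construction cannot be made monotone with only one feedback wire, and that it cannot withstand a second label. Both results are unconditional and hold for every distribution.

Our algorithms estimate polynomially many bounded expectations to inverse polynomial accuracy, using fresh examples each time. By Hoeffding's inequality, polynomially many examples make all the estimates accurate with probability $1-\delta$. We assume below that they are accurate.

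### 4.1. *Monotone Programs with One Feedback Wire*

**THEOREM 4.** *Monotone combinational programs with at most one feedback wire are learnable from lessons. The learner needs only statistical queries of inverse polynomial tolerance.*

Suppose for now that we know the index $f$ of the feedback wire; if there is none, any $f$ will do. Put $\rho=y_f$. We adapt the version space filter of [18] so that it can carry the value $\frac12$.

The filter is given a set $\Omega\subseteq X$, a tolerance $\tau$, a starting value $v(x)\in\{0,\frac12,1\}$ for the feedback wire, and a guess $p(x)\in[0,1]$ for $\rho(x)$. For a three-valued function $g$, let $\bar g(x)=p(x)$ if $g(x)=\frac12$, and let $\bar g(x)=g(x)$ otherwise.

A *candidate* for line $i$ is a possible right-hand side of (1), using constants, input literals, earlier lines, and the feedback wire. There are at most $K=2(2n+s+2)^2$ candidates.

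> **Procedure Filter**
>
> Set $\Omega_1=\Omega$. For $i=1,2,\dots$ do the following.
>
> 1. Regard each candidate as a function on $\Omega_i$, using the stored values $\hat y_1,\dots,\hat y_{i-1}$ and, if $i\le f$, using $v$ for $y_f$. A *cell of $g$* is a set $\{x\in\Omega_i:g(x)=a,\ g'(x)=b\}$, where $g'$ is a candidate and $a,b\in\{0,\frac12,1\}$.
> 2. For each $g$ and each cell $R$ of $g$, estimate $\mathrm E[1_R(y_i-\bar g)]$ within $\tau$. Put $g$ in $F_i$ if all its estimates have absolute value at most $2\tau$. If $F_i$ is empty, fail.
> 3. Let $\Omega_{i+1}$ be the part of $\Omega_i$ on which all members of $F_i$ agree. Let $\hat y_i$ be their common value there.

FIG. 3. Procedure Filter.

**LEMMA 5.** *Let $0<\theta\le1$, and suppose that $\theta\le p(x)\le1-\theta$ whenever $x\in\Omega$ and $v(x)=\frac12$. Let $g_i$ be the true candidate for line $i$. Suppose that, for all $i\le m$ and all cells $R$ of $g_i$,*

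$$|\mathrm E[1_R(y_i-\bar g_i)]|\le\tau. \tag{8}$$

*Then on $\Omega_{m+1}$, the values $\hat y_1,\dots,\hat y_m$ are those of one sweep of the true program started with $y_f=v$. Moreover, $\mathbf P(\Omega\setminus\Omega_{m+1})\le24sK\tau/\theta$.*

*Proof.* Condition (8) puts $g_i$ in $F_i$, and the first claim follows by induction. Now let $g\in F_i$, and let $R$ be the cell on which $g=a$ and $g_i=b$, where $a\ne b$. This is a cell of both candidates, so $|\mathrm E[1_R(\bar g-\bar g_i)]|\le3\tau+\tau$. On $R$ the difference $\bar g-\bar g_i$ has constant sign and absolute value at least $\theta$. Hence $\mathbf P(R)\le4\tau/\theta$. Sum over the six pairs $(a,b)$, the candidates, and the lines. ∎

*Proof of Theorem 4.* Set $\eta=\varepsilon/(75sK)$. We first learn $\rho$ with error at most $\eta$, and then learn the target.

For the first phase, set $\theta=\eta/2$ and $\tau=\eta^2/(100sK)$, and begin with $p=\frac12$. Run Filter on lines $1,\dots,f$, with $v=\frac12$ and $\Omega=\{\theta\le p\le1-\theta\}$.

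During the run we audit $p$, in the manner of [11]. For each cell $R$ as it is formed, and for the two sets $R=\{p<\theta\}$ and $R=\{p>1-\theta\}$, use lesson $f$ to estimate $\mathrm E[1_R(\rho-p)]$ within $\tau/4$. If an estimate exceeds $3\tau/4$ in absolute value, add $\pm\frac\tau21_R$ to $p$, using the sign of the estimate. Then clip $p$ to $[0,1]$ and restart the filter.

At such an update the true expectation has absolute value at least $\tau/2$. So $\mathrm E(\rho-p)^2$ falls by at least $\tau^2/2-\tau^2/4$. It starts at $\frac14$, and hence there are at most $1/\tau^2$ restarts. Each restart adds one polynomial-size filter to the description of $p$. These can be evaluated in order, so $p$ remains computable in polynomial time.

In the last run, every audited set satisfies $|\mathrm E[1_R(\rho-p)]|\le\tau$. We now use monotonicity. The map $0\mapsto0$, $\frac12\mapsto\rho(x)$, $1\mapsto1$ commutes with minimum and maximum. It therefore takes the first-sweep values of lines $1,\dots,f$ to their final values. If (8) holds for the lines before $i$, Lemma 5 thus gives

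$$y_i-\bar g_i=[g_i=\tfrac12]\,(\rho-p)\qquad\text{on }\Omega_i.$$

Since $g_i$ is constant on each of its cells, the audit proves (8) for line $i$. By induction, Lemma 5 applies through line $f$.

The first sweep makes $y_f$ boolean, since otherwise all later sweeps would repeat it. Hence $\hat y_f=\rho$ on $\Omega_{f+1}$. Define $\hat\rho$ to be $\hat y_f$ on that set, and to be $p$ rounded to the nearest integer elsewhere. The audits of $\{p<\theta\}$ and $\{p>1-\theta\}$ bound the error outside $\Omega$ by $\theta+2\tau$. Therefore

$$\mathbf P(\hat\rho\ne\rho)\le\theta+2\tau+24sK\tau/\theta\le\eta.$$

For the second phase, run Filter on all $s$ lines, with $\Omega=X$, $v=\hat\rho$, and tolerance $\eta$. All values are now boolean, so we may take $\theta=1$. A sweep started from $\hat\rho(x)$ is correct whenever $\hat\rho(x)=\rho(x)$. Thus (8) holds by induction. The hypothesis $\hat y_s$, extended arbitrarily outside $\Omega_{s+1}$, has error at most $\eta+24sK\eta\le\varepsilon/3$.

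Finally, since $f$ is unknown, try all $s$ values and discard the runs that fail. Estimate the error of each remaining hypothesis within $\varepsilon/3$, and output the best. ∎

### 4.2. *Two Labels per Example*

**THEOREM 5.** *Suppose that the learner may name any two lines $i,j$ and receive examples $(x,y_i(x),y_j(x))$. Then combinational programs with any number of feedback wires are learnable in polynomial time.*

*Proof.* There are at most $J=2s(2n+2s+2)^2$ equations of the form (1). By De Morgan's laws, each can be written $z_0=z_1\wedge z_2$ for operands $z_0,z_1,z_2$. Rosenberg's polynomial [19]

$$Q=z_1z_2-2z_0z_1-2z_0z_2+3z_0$$

is 0 when this equation holds, and is 1 or 3 when it fails. Each term involves at most two lines, so we can estimate $\mathrm E\,Q$ within $\tau=\varepsilon/(2J)$. Accept the equation if the estimate is at most $\tau$. Every line of the true program is accepted, and every accepted equation fails with probability at most $2\tau$. Hence all accepted equations hold outside a set of instances of weight at most $\varepsilon$.

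To classify $x$, start with all lines at $\frac12$. As long as some accepted equation has an unknown left-hand side and a boolean right-hand side, assign that value to the left-hand side. Output the value of $y_s$, or 0 if it is still unknown.

If all accepted equations hold at $x$, then by induction every assigned value is correct. The true lines are among the accepted equations. So, by induction on the order in which the sweeps settle them, every line is assigned before the process stops. ∎

## 5. SUMMARY AND CONCLUSIONS

Assuming LWE, the hierarchy in hierarchical concept learning is essential. A system of definitions may have fan-in two, be sound on every instance, and contain only one feedback wire, and its lessons may still tell an efficient learner nothing beyond ordinary examples. The number of feedback wires that can be tolerated is exactly zero for general combinational programs and exactly one for monotone ones. For statistical query learners these two thresholds are unconditional.

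The results also bear on the teacher's choice of labels. For acyclic programs, one label per example already gives polynomial-time learning. With feedback, one label can be useless, while two always suffice.

We leave two questions open. Our simulation uses the shift property (2), and we do not know whether Theorem 1 follows from one-way functions alone. Also, Theorems 4 and 5 give probably approximately correct hypotheses. We have not shown that they can be made reliable, in the sense of [18], so that they abstain whenever they might be wrong.
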